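# On the Cost of One Parameter under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalanne, Garivier and Gribonval derive lower bounds for private estimation from couplings, so the privacy term depends on the model only through its total variation distances. For $d$ parameters, $n$ samples and $\rho$-zero-concentrated differential privacy, they obtain a squared error of order $d/(n^2\rho)$. We determine how much more follows from the same information. If the model is $L$-Lipschitz in total variation, the squared error is asymptotically at least $d^2/(2\pi L^2n^2\rho)$, and the constant $2\pi$ is optimal. The model need not have a score or a Fisher information. We then show that, when the error is measured in total variation, the cost of privacy hardly depends on the model. In the high-privacy regime, every identifiable Lipschitz model has risk at least $0.395\,d/(n\sqrt\rho)$. Under a weak differentiability condition, which allows moving supports, an explicit estimator has risk at most $0.565\,d/(n\sqrt\rho)$. We find the exact optimal values of both constants. For $d=1$, all such models share one constant, $0.5597\ldots$

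## 1 Introduction

A statistic computed from personal records can disclose those records. Differential privacy limits this risk, and its zero-concentrated variant, zCDP (Bun & Steinke, 2016), is the usual choice when Gaussian noise is involved. Minimax lower bounds measure the accuracy that must be given up in exchange.

One family of lower bounds rests on couplings and packings (Acharya et al., 2021; Kamath, Liu & Zhang, 2022). Lalanne et al. (2023) unify it through a transport problem, and their article is our main point of comparison. Their method treats the uniform law on $[0,\theta]$ as easily as a Gaussian law. Under zCDP, however, it gives a squared error that is only linear in $d$.

A second family rests on fingerprinting (Bun et al., 2014). It gives a quadratic dependence on $d$ for Gaussian and other exponential families (Kamath et al., 2019; Kamath, Mouzakis & Singhal, 2022; Portella & Harvey, 2024; see also Lyu & Talwar, 2024). Its general parametric form is the score attack of Cai et al. (2023), which requires a common support and a finite Fisher information. Barnes et al. (2020) and Cai et al. (2024) combine Fisher information bounds with the van Trees inequality, as we do. Arguments that start from the score do not apply when the support moves. They also do not directly bound the total variation loss, which can be much smaller than the loss in the Fisher metric.

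Several other results are close to ours. McMillan et al. (2022) find local private minimax rates for one parameter, up to constants. Nikolov & Tang (2023) use $\chi^2$ bounds and enclosing ellipsoids to compare unbiased mean estimators with Gaussian mechanisms. Amorino & Gloter (2025) show that a locally private channel makes the uniform model regular. Private hypothesis selection gives general upper bounds in total variation (Bun et al., 2019), but to our knowledge the matching dependence on the number of parameters has been proved only model by model.

The present article obtains bounds of fingerprinting strength from total variation distances alone, with optimal constants.

### 1.1 The Private Minimax Risk in Total Variation

We observe $n$ independent records with law $p_\theta$ on a Polish space $\mathcal X$, where $\theta\in\Theta\subset\mathbb R^d$. A mechanism $M$ is $\rho$-zCDP if $D_\alpha(M(\mathbf x)\|M(\mathbf x'))\le\alpha\rho$ for every $\alpha>1$ whenever $\mathbf x$ and $\mathbf x'$ differ in one record. We write $|\cdot|$ for the Euclidean norm and set
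$$t:=\frac1{n\sqrt\rho}.$$

**Definition 1.** A *model* is a family $(p_\theta)_{\theta\in\Theta}$ such that $\Theta$ is compact and $\theta\mapsto p_\theta$ is injective and continuous in total variation. A seminorm $\|\cdot\|_\theta$ is *tangent* at an interior point $\theta$ if
$$\mathrm{TV}(p_{\theta+u},p_{\theta+v})=\|u-v\|_\theta+o(|u|+|v|).$$
The model is *differentiable on* a compact set $K\subset\operatorname{int}\Theta$ if this holds uniformly in $\theta\in K$, with norms $\|\cdot\|_\theta$ uniformly equivalent to $|\cdot|$.

This is weaker than having a score. It holds for the uniform laws on $[0,\theta]$, since their distance is $|\theta-\theta'|/\max(\theta,\theta')$. It also holds whenever $\theta\mapsto p_\theta$ is $C^1$ in $L^1$ with injective derivative, for instance in minimal exponential families.

We fix a compact $K\subset\operatorname{int}\Theta$ with nonempty interior and study
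$$\mathfrak R_n:=\inf_M\ \sup_{\theta\in K}\ \mathbb E_\theta\,\mathrm{TV}(p_M,p_\theta),$$
where $M$ ranges over $\rho$-zCDP mechanisms with values in $\Theta$.

### 1.2 Introductory example

Three informal computations with Gaussian noise suggest the result.

- For a law on $d+1$ categories, add noise of standard deviation $t$ to each frequency. For large $d$, the total variation error is about $dt/\sqrt{2\pi}\approx0.40\,dt$.
- For $\mathcal N(\theta,I_d)$ with $\theta$ near $0$ and $d$ large, the average of the $X_i/|X_i|$ has mean about $\theta/\sqrt d$. It requires noise of standard deviation $\sqrt2\,t$, and the total variation error is about $dt/\sqrt\pi\approx0.56\,dt$.
- For the uniform law on $[0,\theta]$ with $\theta$ near $1$, release the fraction of records above a threshold slightly below $1$. The error is about $t/\sqrt\pi\approx0.56\,t$.

The three models have different geometries, yet their errors per parameter nearly agree. We prove that this always happens.

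### 1.3 From Minimax Lower Bounds to Fisher Information

We use a smooth prior in place of a packing. Let $(q_\theta)$ be positive probability vectors on a finite set, of class $C^1$ near the cube $[-b,b]^d$. The trace of their Fisher information is
$$J(\theta):=\sum_y\frac{|\nabla q_\theta(y)|^2}{q_\theta(y)}.$$
Draw $\theta$ from the density $\lambda(\theta)=\prod_jb^{-1}\cos^2(\pi\theta_j/2b)$ on the cube, and then draw $y$ from $q_\theta$. For an estimator $\hat\theta$, put $Z=\theta-\hat\theta(y)$ and $S=\nabla_\theta\log(\lambda(\theta)q_\theta(y))$.

**Fact 1** (van Trees; see Gill & Levit, 1995). *For every $C^1$ function $F$,*
$$\mathbb E\,\partial_jF(Z)=-\mathbb E[F(Z)S_j],\qquad\text{and}\qquad\mathbb E|S|^2=\frac{\pi^2d}{b^2}+\mathbb E J(\theta).$$
*In particular, $\mathbb E|Z|^2\ge d^2/\mathbb E|S|^2$.*

We apply this to the law $q_\theta$ of the output of the mechanism. Its Fisher information can be bounded even when that of the data cannot.

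### 1.4 Contributions

Below, $\kappa=\kappa(\rho)$ is the universal function of Lemma 1. It satisfies $\kappa\le e^{2\rho}-1$ for all $\rho$, and $\kappa\le\rho+O(\rho^{3/2})$ as $\rho\to0$.

**Theorem 1** (Sharp bound for Lipschitz families). *Suppose that $\Theta$ contains a Euclidean ball of radius $r$ on which $\mathrm{TV}(p_\theta,p_{\theta'})\le L|\theta-\theta'|$. For all $n$ and $\rho$, every $\rho$-zCDP mechanism satisfies*
$$\sup_\theta\mathbb E_\theta|M-\theta|^2\ \ge\ \frac{d^2}{2\pi L^2n^2\kappa+\pi^2d^2/r^2}.$$
*Conversely, for every $\eta>0$ and all large $d$, there is such a family whose minimax risk is at most $(1+\eta)\,d^2/(2\pi L^2n^2\rho)$ whenever $n\rho$ is small enough.*

The lower bound is proved in Section 3 and the converse in Appendix C.

Proposition 1 of Lalanne et al. (2023) assumes $\mathrm{KL}(p_\theta\|p_{\theta'})\le\gamma|\theta-\theta'|^2$ and $\rho<1$. Its privacy term has order $\min\{r^2,d/(n^2\rho\gamma)\}$. The proof of that term uses the assumption only through Pinsker's inequality, which gives $L^2=\gamma/2$. Theorem 1 replaces $d$ by $d^2$ under this weaker hypothesis, and shows that no further improvement is possible.

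Let $-a=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and set
$$c_\star:=4(a/3)^{3/2}=0.7916\ldots$$
In the next two theorems the model is fixed, $n\to\infty$, $\rho\to0$ and $n^2\rho\to\infty$.

**Theorem 2** (The cost of one parameter).

*(a) Every model that is Lipschitz in total variation on $K$ satisfies*
$$\liminf\frac{n\sqrt\rho}{d}\,\mathfrak R_n\ \ge\ \frac{c_\star}2=0.3958\ldots$$

*(b) If $n\rho\to0$, every model that is differentiable on $K$ satisfies*
$$\limsup\frac{n\sqrt\rho}{d}\,\mathfrak R_n\ \le\ \frac1{\sqrt\pi}=0.5641\ldots$$

Differentiable models are Lipschitz on $K$, so both bounds apply to them. The condition $n\rho\to0$ makes the sampling error negligible. The proofs are in Sections 3 and 4.

**Theorem 3** (Optimality of the constants). *Suppose that $n\rho\to0$.*

*(a) If $d=1$, every model differentiable on $K$ satisfies $n\sqrt\rho\,\mathfrak R_n\to c_\star/\sqrt2=0.5597\ldots$*

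*(b) For the model of all laws on $d+1$ points, the upper limit in Theorem 2 is at most $c_\star/2+O(d^{-1/2})$.*

*(c) For the model $\mathcal N(\theta,I_d)$, the lower limit in Theorem 2 is at least $(1-1/d)/\sqrt\pi$.*

The proof is in Appendix C. Thus neither constant in Theorem 2 can be improved. Most of the gap between them comes from the definition of neighbouring datasets: if neighbours differ by erasing a record, the two bounds are within one percent of each other (Remark 1). We do not determine the exact constant of a given model when $d\ge2$.

The order of the lower bound also holds for finite $n$.

**Corollary 1.** *Let $N$ be any norm on $\mathbb R^d$. Suppose that $N(\theta-\theta')/D\le\mathrm{TV}(p_\theta,p_{\theta'})\le N(\theta-\theta')$ on an $N$-ball of radius $r$. Every $\rho$-zCDP mechanism that outputs a distribution $\hat p$, in the model or not, satisfies*
$$\sup_\theta\mathbb E_\theta\mathrm{TV}(\hat p,p_\theta)\ \ge\ \frac{c_\star\,d}{2D^2\sqrt{4n^2\kappa+\pi^2d^2/r^2}}.$$

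**Bernoulli and uniform models.** Lalanne et al. (2023) observe that privacy degrades these two models very differently. By Theorem 3(a), their high-privacy risks in total variation are asymptotically equal. The difference lies in the non-private risks with which they are compared.

**Log-concave location models.** For the translates of any log-concave density on $\mathbb R^d$, Corollary 1 holds with $r=1/2$ and $D=e/(e-1)$. The risk is therefore at least $c\min\{1,d/(n\sqrt\rho)\}$ for $\rho\le1$, with an absolute constant $c>0$. This includes the uniform law on any convex body, which has no Fisher information.

## 2 From Privacy to a Grothendieck Inequality

This section bounds $J(\theta)$. We first view the effect of one record on the output as a vector in a Euclidean space.

**Lemma 1** (One record). *There are functions $\Delta(\rho)$ and $\kappa(\rho)$, with*
$$\kappa\le\min\{e^{2\rho}-1,\ \Delta^2/2\}\qquad\text{and}\qquad\Delta^2\le2\rho+O(\rho^{3/2})\ \text{ as }\rho\to0,$$
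*for which the following holds. Let $(k_x)_{x\in\mathcal X}$ be positive probability vectors on a finite set, with $D_\alpha(k_x\|k_{x'})\le\alpha\rho$ for all $x,x'$ and $\alpha>1$. Let $q$ be a mixture of them. Then the vectors $h(x)=(k_x(y)/\sqrt{q(y)})_y$ form a set of diameter at most $\Delta$ that lies in a ball of radius $\sqrt\kappa$.*

The proof is in Appendix B. For a norm $N$ on $\mathbb R^d$, define
$$G(N):=\sqrt{2\pi}\,\sup\{\mathbb EN(W):\ W\text{ centred Gaussian},\ \mathbb E|W|^2=1\}.$$
In particular $G(L|\cdot|)\le\sqrt{2\pi}L$. The next lemma is the classical Gaussian proof of the little Grothendieck inequality (see Pisier, 2012), written for a general norm.

**Lemma 2.** *Let $\dot p:\mathcal X\to\mathbb R^d$ be integrable, with $\frac12\int|\langle\dot p,u\rangle|\le N(u)$ for all $u$. Every bounded measurable $h:\mathcal X\to\mathbb R^k$ satisfies*
$$\Big\|\int h\,\dot p^{\top}\Big\|_F\le G(N)\sup_x|h(x)|.$$

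*Proof.* We may assume $\sup|h|=1$. Let $T=\int h\dot p^\top$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. Then
$$\|T\|_F^2=\int\langle h,T\dot p\rangle\le\int|T\dot p|=\sqrt{\frac\pi2}\;\mathbb E\int|\langle\dot p,T^\top g\rangle|\le\sqrt{2\pi}\,\mathbb EN(T^\top g)\le G(N)\|T\|_F.\qquad\square$$

**Proposition 1.** *Suppose that $\theta\mapsto p_\theta$ is $C^1$ in $L^1$, with gradient $\dot p_\theta$ satisfying $\frac12\int|\langle\dot p_\theta,u\rangle|\le N(u)$ for all $u$. The output law $q_\theta$ of a finite-valued $\rho$-zCDP mechanism satisfies*
$$J(\theta)\le n^2\kappa\,G(N)^2.$$

*Proof.* Under zCDP, the set of possible outputs does not depend on the dataset. We discard the other outputs.

Let $k_{i,x}$ be the output law when record $i$ equals $x$ and the other records are drawn from $p_\theta$. The function $(k,k')\mapsto\sum_yk(y)^\alpha k'(y)^{1-\alpha}$ is jointly convex for $\alpha>1$. Hence $(k_{i,x})_x$ satisfies the hypothesis of Lemma 1, and $q_\theta$ is a mixture of this family. Let $h_i$ be the corresponding map.

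The product rule gives $\nabla q_\theta(y)=\sum_i\int k_{i,x}(y)\,\dot p_\theta(x)$. Therefore
$$\sqrt{J(\theta)}\le\sum_{i=1}^n\Big\|\int h_i\,\dot p_\theta^\top\Big\|_F.\tag{1}$$
Since $\int\dot p_\theta=0$, we may subtract from $h_i$ the centre of the ball given by Lemma 1. Lemma 2 then bounds each term by $\sqrt\kappa\,G(N)$. $\square$

A two-point argument allows information of order $n^2\rho L^2$ in each direction. Proposition 1 shows that the $d$ directions must share this amount.

## 3 Lower Bounds via Isotropic Position

Proposition 1 depends on the coordinates. We now choose coordinates in which it matches the total variation loss.

### 3.1 Isotropic norms

**Definition 2.** A norm is *isotropic* if
$$\|u\|=\sqrt d\int|\langle v,u\rangle|\,m(dv)$$
for a probability measure $m$ on the unit sphere with $\int vv^\top m(dv)=I_d/d$.

Such a norm satisfies $|u|/\sqrt d\le\|u\|\le|u|$. If $W$ is a centred Gaussian vector with covariance $\Sigma$ of trace one, Jensen's inequality gives
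$$\mathbb E\|W\|=\sqrt{2d/\pi}\int\sqrt{v^\top\Sigma v}\;m(dv)\le\sqrt{2/\pi}.$$
Hence
$$G(\|\cdot\|)\le2.\tag{2}$$

**Fact 2** (Kirchheim, 1994). *A Lipschitz map from a cube of $\mathbb R^d$ to a metric space has a tangent seminorm at almost every point. If this seminorm is degenerate almost everywhere, the image has $d$-dimensional Hausdorff measure zero.*

**Fact 3** (Szpilrajn; see Hurewicz & Wallman, 1941). *A metric space homeomorphic to $[0,1]^d$ has positive $d$-dimensional Hausdorff measure.*

**Fact 4** (Lévy representation; see Bretagnolle et al., 1966). *If $N$ is a norm on $\mathbb R^d$ and the kernel $N(u-u')$ is conditionally negative definite, then $N(u)=\int|\langle v,u\rangle|\,\mu(dv)$ for a finite measure $\mu$ on the unit sphere.*

**Lemma 3.** *A model that is Lipschitz on $K$ has a tangent norm at some interior point of $K$. Every tangent norm becomes isotropic after a linear change of coordinates.*

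*Proof.* The model maps a closed cube in $K$ homeomorphically onto its image. Facts 2 and 3 give the first claim.

A tangent norm $N$ is a pointwise limit of rescaled $L^1$ distances, which are conditionally negative definite. So Fact 4 applies. We then use the position of Lewis (1978). The function $T\mapsto\int|Tv|\,\mu(dv)$ is a norm on matrices, so it attains its minimum on $\{\det T=1\}$. Perturbing a minimizer $T$ to $e^{sB}T$ with $\operatorname{tr}B=0$ shows that
$$\int\frac{(Tv)(Tv)^\top}{|Tv|}\,\mu(dv)$$
is a multiple of the identity. Let $m$ be the law of $Tv/|Tv|$ under the probability measure proportional to $|Tv|\,\mu(dv)$. Then $u\mapsto N(T^\top u)$ is a multiple of the isotropic norm defined by $m$, and it remains to rescale. $\square$

### 3.2 First moments of the error

Let $\varphi$ be the odd function equal to $-\mathrm{Ai}'(z-a)/\mathrm{Ai}(z-a)$ for $z\ge0$. It is $C^1$, and it is positive on $(0,\infty)$. The equation $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ gives
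$$|z|+\varphi'(z)-\varphi(z)^2=a.\tag{3}$$

**Lemma 4.** *In the setting of Fact 1, for every isotropic norm,*
$$\mathbb E\|Z\|\ge\frac{c_\star d}{\sqrt{\mathbb E|S|^2}}.\qquad\text{Moreover,}\qquad\mathbb E|Z|\ge\frac{d-1}{\sqrt{\mathbb E|S|^2}}.$$

*Proof.* For a unit vector $v$, write $Z_v=\langle v,Z\rangle$, $S_v=\langle v,S\rangle$ and $I_v=\mathbb ES_v^2$. For $s>0$, identity (3) and Fact 1 give
$$a=s\,\mathbb E|Z_v|-\mathbb E\big[\varphi(sZ_v)S_v/s+\varphi(sZ_v)^2\big]\le s\,\mathbb E|Z_v|+\frac{I_v}{4s^2}.$$
The choice $s^2=3I_v/(4a)$ yields $\mathbb E|Z_v|\ge c_\star/\sqrt{I_v}$. Integrate against $\sqrt d\,m$ and apply Jensen's inequality, using $\int I_v\,m(dv)=\mathbb E|S|^2/d$. This proves the first bound.

The vector field $z/\sqrt{|z|^2+\eta}$ has norm at most one and divergence at least $(d-1)/\sqrt{|z|^2+\eta}$. By Fact 1, $(d-1)\,\mathbb E(|Z|^2+\eta)^{-1/2}\le\mathbb E|S|$. Jensen's inequality and $\eta\to0$ give the second bound. $\square$

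### 3.3 Finite-sample bounds

Let $\chi_\eta$ be a smooth probability density supported in $\{|z|\le\eta\}$.

**Proposition 2.** *Suppose that $\mathrm{TV}(p_\theta,p_{\theta'})\le N(\theta-\theta')$ on a Euclidean ball of radius $r$. Put $B=n^2\kappa G(N)^2+\pi^2d^2/r^2$. For every finite-valued $\rho$-zCDP mechanism and every isotropic norm,*
$$\sup_\theta\mathbb E_\theta|M-\theta|^2\ge\frac{d^2}B,\qquad\sup_\theta\mathbb E_\theta\|M-\theta\|\ge\frac{c_\star d}{\sqrt B},$$
*where the suprema are over the ball.*

*Proof.* Centre the ball at $0$. The family $\bar p_\theta=\int p_{\theta-z}\chi_\eta(z)\,dz$ is smooth on $\{|\theta|<r-\eta\}$ and satisfies the same Lipschitz bound. Apply Proposition 1, Fact 1 and Lemma 4 to it, with $b=(r-2\eta)/\sqrt d$. As $\eta\to0$, the distance $\mathrm{TV}(\bar p_\theta^{\otimes n},p_\theta^{\otimes n})$ tends to zero uniformly. Both losses are bounded, so the bounds pass to the limit. $\square$

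**Proof of the lower bound in Theorem 1.** Project the output on the closed ball, which does not increase the loss. Round it to an arbitrarily fine finite net, and apply Proposition 2 with $N=L|\cdot|$. $\square$

**Proof of Corollary 1.** By Fact 2 there is a tangent seminorm $\|\cdot\|$ at some point, and it satisfies $N/D\le\|\cdot\|\le N$. Choose coordinates in which it is isotropic. The $N$-ball then contains a Euclidean ball of radius $r/D$, and throughout the $N$-ball
$$\|\theta-\theta'\|/D\le\mathrm{TV}(p_\theta,p_{\theta'})\le D\|\theta-\theta'\|.$$
Replace $\hat p$ by its nearest element in a finite $\eta$-net of this family. The new loss is at most $2\,\mathrm{TV}(\hat p,p_\theta)+\eta$. Apply Proposition 2 with $G(D\|\cdot\|)\le2D$, and let $\eta\to0$. $\square$

### 3.4 Proof of Theorem 2(a)

By Lemma 3, we may assume that $0$ is interior to $K$ and has an isotropic tangent norm $\|\cdot\|$. Fix $b>0$ and $\eta\in(0,1)$, and consider $\theta=tu$ with $u\in[-b,b]^d$. Recall that $t\to0$.

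**Localization.** There is $c>0$ such that $\mathrm{TV}(p_\theta,p_0)\ge c|\theta|$ on $\Theta$. Near $0$ this follows from the tangent norm, and elsewhere from compactness and injectivity. For large $n$ we also have $\mathrm{TV}(p_{tu},p_0)\le2tb\sqrt d$ on the cube.

Put $B_0=4b\sqrt d/c$. By the triangle inequality, replacing $M$ by $0$ when $|M|>B_0t$ does not increase the loss. Next, round $M/t$ to a finite $1/n$-net of the ball of radius $B_0$. This gives a $\rho$-zCDP mechanism $\hat u$ such that, uniformly,
$$\mathrm{TV}(p_M,p_{tu})/t\ge\|\hat u-u\|-o(1),\qquad\|\hat u-u\|\le B_1:=B_0+b\sqrt d.$$

**Smoothing.** Let $\bar p_u=\int p_{t(u-z)}\chi_\eta(z)\,dz$. Then $\mathrm{TV}(\bar p_u,p_{tu})\le t(\eta+o(1))$. By Fact 5 in Appendix A, drawing the records from $\bar p_u$ instead of $p_{tu}$ changes $\mathbb E\|\hat u-u\|$ by at most $B_1\eta$ for large $n$.

For a unit vector $v$ and $0<s\le1$, the definition of the tangent norm gives
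$$\mathrm{TV}(\bar p_{u+sv},\bar p_u)\le t\,(s\|v\|+o(1)).$$
The second derivatives of $\bar p_u$ equal $\int(p_{tz}-p_0)\,\partial^2\chi_\eta(u-z)\,dz$. Their $L^1$ norms are thus at most $Ct$, with $C$ independent of $n$. By Taylor's formula,
$$\tfrac12\|\partial_v\bar p_u\|_{L^1}\le t\,\big(\|v\|+Cs+o(1)/s\big).$$
Let $s$ tend to zero slowly. Since $\|v\|\ge d^{-1/2}$, the right-hand side is $(1+o(1))\,t\|v\|$, uniformly in $u$ and $v$.

**Conclusion.** Proposition 1 and (2), applied to $(\bar p_u)$, give
$$J(u)\le(4+o(1))\,n^2\kappa t^2\le4+o(1).\tag{4}$$
By Lemma 4,
$$\liminf\frac{\mathfrak R_n}t\ge\frac{c_\star d}{\sqrt{4+\pi^2d/b^2}}-B_1\eta.$$
Let $\eta\to0$, and then $b\to\infty$. $\square$

## 4 Near Optimal Private Estimation

### 4.1 A bounded substitute for the score

Suppose that $\|\cdot\|$ is isotropic and that
$$\big|\mathrm{TV}(p_u,p_v)-\|u-v\|\big|\le\zeta\qquad\text{for all }|u|,|v|\le\tau.\tag{5}$$
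Let $w$ be uniform on the unit sphere and let $\omega_d=\mathbb E|w_1|$. Define
$$s_w(x)=\operatorname{sign}\big(p_{\tau w}(x)-p_{-\tau w}(x)\big),\qquad f(x)=\omega_d^{-1}\,\mathbb E_w[w\,s_w(x)].$$
In a regular model, $f$ approximates the direction of the score, a statistic familiar from robust estimation (Hampel et al., 1986). The next lemma needs no regularity. Its use of the triangle inequality goes back to Figiel (1968).

**Lemma 5.** *We have $|f|\le1$. There is a constant $C_d$, depending only on $d$, such that for $|u|\le\tau$,*
$$\Big|\frac{\sqrt d}2\int f\,(p_u-p_0)-u\Big|\le C_d\Big(\zeta+\frac{|u|^2}\tau\Big).$$

*Proof.* For a unit vector $v$, we have $\langle f,v\rangle\le\mathbb E|\langle w,v\rangle|/\omega_d=1$. Hence $|f|\le1$.

Put $F_w(u)=\frac12\int s_wp_u$. Then $|F_w(u)-F_w(u')|\le\mathrm{TV}(p_u,p_{u'})$, while $F_w(\tau w)-F_w(-\tau w)=\mathrm{TV}(p_{\tau w},p_{-\tau w})$. With (5), this gives
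$$2\|\tau w\|-\|\tau w-u\|-2\zeta\ \le\ F_w(u)-F_w(-\tau w)\ \le\ \|\tau w+u\|+\zeta.\tag{6}$$
Define
$$\ell_w(u)=\sqrt d\int\operatorname{sign}(\langle v,w\rangle)\,\langle v,u\rangle\,m(dv),\qquad r_w=2\sqrt d\,|u|\;m\{v:|\langle v,w\rangle|\le|u|/\tau\}.$$
For real $x,y$, we have $0\le|x+y|-|x|-y\operatorname{sign}x\le2|y|\mathbf 1_{|x|\le|y|}$. Integrating against $m$ gives
$$\|\tau w\pm u\|\le\|\tau w\|\pm\ell_w(u)+r_w.$$
Applying (6) at $u$ and at $0$, we obtain
$$|F_w(u)-F_w(0)-\ell_w(u)|\le r_w+3\zeta.$$

Since $\mathbb P(|w_1|\le s)\le C_d's$ for all $s\ge0$, we have $\mathbb Er_w\le2\sqrt d\,C_d'|u|^2/\tau$. Moreover $\mathbb E[w\operatorname{sign}\langle v,w\rangle]=\omega_dv$, so isotropy gives $\mathbb E[w\,\ell_w(u)]=\omega_du/\sqrt d$. The vector in the statement therefore equals
$$\frac{\sqrt d}{\omega_d}\,\mathbb E\big[w\,(F_w(u)-F_w(0)-\ell_w(u))\big],$$
and the bound follows. $\square$

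### 4.2 A two-stage estimator

Assume the hypotheses of Theorem 2(b). Fix $\beta\in(0,1)$ and a large number $H$. Split the data into $n_1=\lceil\beta n\rceil$ and $n_2=n-n_1$ records. The first stage is a variant of private hypothesis selection (Bun et al., 2019), analysed in Appendix B.

**Lemma 6** (Pilot). *There is a $\rho$-zCDP estimator $\tilde\theta$, based on $n_1$ records and with finitely many values in $K$, such that*
$$\mathbb P_\theta(|\tilde\theta-\theta|>st)\le Ce^{-cs}$$
*for all $s>0$, all $\theta\in K$ and all large $n$. The constants $c,C>0$ depend only on the model, $K$ and $\beta$.*

**Algorithm 1.**

1. Compute $\tilde\theta$ from the first $n_1$ records.
2. Take coordinates centred at $\tilde\theta$ in which $\|\cdot\|_{\tilde\theta}$ is isotropic. Construct $f$ with $\tau=H^3t$.
3. From the other $n_2$ records, with $g\sim\mathcal N(0,I_d)$, compute
$$\hat u=\frac{\sqrt d}2\Big(\frac1{n_2}\sum_if(X_i)-\int fp_0+\frac{\sqrt2}{n_2\sqrt\rho}\,g\Big).$$
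4. Return the point with coordinates $\hat u$ if $|\hat u|\le\tau$. Otherwise return $\tilde\theta$.

### 4.3 Proof of Theorem 2(b)

The average in step 3 has sensitivity at most $2/n_2$, so this step is $\rho$-zCDP for each value of $\tilde\theta$. The two stages use disjoint records. Hence the algorithm is $\rho$-zCDP.

The Euclidean norms chosen in step 2 are uniformly equivalent to the original one, because $\|u\|\le|u|\le\sqrt d\|u\|$ for isotropic norms. The output therefore lies in $\Theta$ for large $n$, and (5) holds with $\zeta=o(t)$ uniformly in $\tilde\theta$.

Let $u$ be the coordinate vector of the true parameter. First condition on a value of $\tilde\theta$ for which $|u|\le Ht$. If $|\hat u|\le\tau$, the loss is at most $\|\hat u-u\|+\zeta$ by (5). The same bound holds when $|\hat u|>\tau$, because then
$$\|u\|\le Ht\le(H^3-H)\,t/\sqrt d\le\|\hat u-u\|$$
for large $H$.

Since $\mathbb E\|g\|=\sqrt{2d/\pi}$, Lemma 5 gives
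$$\mathbb E\|\hat u-u\|\le\frac d{\sqrt\pi\,n_2\sqrt\rho}+\frac{\sqrt d}{2\sqrt{n_2}}+C_d\Big(\zeta+\frac tH\Big).$$
The three terms are the noise, the sampling error and the bias. The second is $o(t)$ because $n\rho\to0$.

If $|u|>Ht$, the loss is at most $\mathrm{TV}(p_{\tilde\theta},p_\theta)+\tau+\zeta$. By Lemma 6, this event contributes at most $C'H^3e^{-c'H}t$ to the risk, with $c',C'>0$ independent of $H$. Thus
$$\limsup\frac{\mathfrak R_n}t\le\frac d{\sqrt\pi(1-\beta)}+\frac{C_d}H+C'H^3e^{-c'H}.$$
Let $H\to\infty$, and then $\beta\to0$. $\square$

**Remark 1** (Erasing a record). Suppose that mechanisms are defined on $(\mathcal X\cup\{\perp\})^n$, and that neighbours differ by replacing one record with $\perp$. Then Theorem 2 holds with the constants
$$\frac{c_\star}{2\sqrt2}=0.2798\ldots\qquad\text{and}\qquad\frac1{2\sqrt\pi}=0.2820\ldots$$
Indeed, group privacy gives $4\rho$-zCDP for replacements. This suffices for the smoothing step and for the third-moment estimate in Appendix B.1. Inequality (7) there gives $|h(x)-h(\perp)|^2\le2\rho+O(\rho^{3/2})$. Centring $h$ at $h(\perp)$ replaces $4$ by $8$ in (4). For the upper bound, set $f(\perp)=0$, which halves the sensitivity and the noise in step 3.

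## A Notation

Results called *Fact* come from the literature. A family that is continuous in total variation is separable, hence dominated by a probability measure. We identify its members with jointly measurable densities, and omit the dominating measure from integrals over $\mathcal X$. Thus $\mathrm{TV}(p,p')=\frac12\int|p-p'|$. The Rényi divergence is $D_\alpha(k\|k')=(\alpha-1)^{-1}\log\int k^\alpha k'^{\,1-\alpha}$, and $\|\cdot\|_F$ is the Frobenius norm.

We use the following properties from Bun & Steinke (2016).

- Post-processing preserves zCDP.
- Datasets two steps apart satisfy the zCDP inequality with $4\rho$.
- $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP.
- A statistic of Euclidean sensitivity $s$ becomes $\rho$-zCDP after adding Gaussian noise of variance $s^2/(2\rho)$ to each coordinate.

**Fact 5** (Lalanne et al., 2023, proof of Theorem 2). *The output laws of a $\rho$-zCDP mechanism under $p^{\otimes n}$ and $p'^{\otimes n}$ are within $n\sqrt{\rho/2}\,\mathrm{TV}(p,p')$ in total variation.*

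## B Auxiliary lemmas

### B.1 Proof of Lemma 1

Write $\ell=k_x/q$ and $\ell'=k_{x'}/q$, and take expectations under $q$. For $\alpha>1$ or $\alpha<0$, the hypothesis gives
$$\sum_yk_x(y)^\alpha k_{x'}(y)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}.$$
For these $\alpha$ the function $s\mapsto s^{1-\alpha}$ is convex, so $\mathbb E\ell^\alpha\le e^{\alpha(\alpha-1)\rho}$. The case $\alpha=2$ reads $|h(x)-\sqrt q|^2\le e^{2\rho}-1$. This bounds the radius and the diameter for every $\rho$.

Now let $\rho\le1/36$. The cases $\alpha=\pm\rho^{-1/2}$ give $\mathbb E\exp(|\log\ell|/\sqrt\rho)\le2e^2$. Since $|\ell-1|^3\le|\log\ell|^3e^{3|\log\ell|}$ and $3\le1/(2\sqrt\rho)$, it follows that $\mathbb E|\ell-1|^3\le C\rho^{3/2}$ for an absolute constant $C$. The same holds for $\ell'$.

Using $1\le1/\ell'+|\ell'-1|$ and Hölder's inequality,
$$|h(x)-h(x')|^2=\mathbb E(\ell-\ell')^2\le\chi^2(k_x\|k_{x'})+4C\rho^{3/2}.\tag{7}$$
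The $\chi^2$ divergence is at most $e^{2\rho}-1$, which gives the bound on $\Delta$. Finally, by Jung's theorem, a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. $\square$

### B.2 Proof of Lemma 6

Differentiability, injectivity and compactness give constants $c_0,C_0>0$ with
$$c_0|\theta-\theta'|\le\mathrm{TV}(p_\theta,p_{\theta'})\le C_0|\theta-\theta'|\qquad\text{on }K.$$
Let $\mathcal N$ be a maximal $t$-separated subset of $K$, and let $\hat P$ be the empirical law of the $n_1$ records. For $j,k\in\mathcal N$, set
$$A_{jk}=\{p_k>p_j\},\qquad T_{jk}=\hat P(A_{jk})-\tfrac12\big(p_j(A_{jk})+p_k(A_{jk})\big),\qquad Q_j=\max_kT_{jk}.$$
Choose $\tilde\theta=j$ with probability proportional to $\exp(-n_1\sqrt{2\rho}\,Q_j/2)$. Each $Q_j$ has sensitivity $1/n_1$. This exponential mechanism is $\sqrt{2\rho}$-DP (McSherry & Talwar, 2007), hence $\rho$-zCDP.

Fix $k\in\mathcal N$ within distance $t$ of $\theta$, and put $\delta_j=|j-k|/t$. At most $(2s+1)^d$ points satisfy $\delta_j\le s$. Also,
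$$\mathbb ET_{jk}\ge c_0t\delta_j/2-C_0t,\qquad\mathbb ET_{kj}\le-c_0t\delta_j/2+C_0t.$$

Let $s\ge32C_0/c_0$. For large $n$ we have $n_1t^2\ge\beta/(n\rho)\ge1$. Hoeffding's inequality and a union bound show that, outside an event of probability at most $Ce^{-cs^2}$, every $T_{jk}$ and $T_{kj}$ is within $c_0t(\delta_j/4+s/32)$ of its mean.

In that case $Q_k\le c_0ts/16$ and $Q_j\ge c_0t\delta_j/4-c_0ts/16$. Hence $Q_j-Q_k\ge c_0t\delta_j/8$ whenever $\delta_j\ge s$. Such a point $j$ is selected with probability at most $e^{-\beta c_0\delta_j/16}$. Summing over $j$ proves the claim for large $s$, and enlarging $C$ covers the other values. $\square$

### B.3 Airy noise

Let $\psi$ be the probability density proportional to $\mathrm{Ai}(|z|-a)^2$, and let $I$ be its Fisher information for location. Alghamdi et al. (2023) introduced this noise for the regime of many compositions. Under zCDP we must control all Rényi orders at once.

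**Lemma 7.** *If $Y$ has density $\psi$, then $\sqrt I\,\mathbb E|Y|\le c_\star$. Moreover, as $s\to0$,*
$$\sup_{\alpha>1}\ \alpha^{-1}D_\alpha\big(\psi(\cdot-s)\,\|\,\psi\big)\le(1+o(1))\,Is^2/2.$$

*Proof.* We first show that $\varphi$ is concave on $(0,\infty)$. There, (3) gives
$$\varphi''=2\varphi\varphi'-1,\qquad\varphi'''=2\varphi'^2+2\varphi\varphi''.$$
If $\varphi''(z_0)\ge0$, then $\varphi'(z_0)>0$ and $\varphi''$ stays positive after $z_0$. So $\varphi$ grows at least linearly, and (3) gives $\varphi'\ge\varphi^2/2$ eventually. This forces a blow-up at a finite point, which is impossible. Being concave and positive, $\varphi$ is also nondecreasing, and $0\le\varphi'\le\varphi'(0)=a$.

Put $V=-\log\psi$, so that $V'=2\varphi$. The density $\psi$ decays faster than any exponential, which justifies the integrations by parts below. We have $I=\mathbb EV'(Y)^2=\mathbb EV''(Y)$. Averaging (3) gives $a=\mathbb E|Y|+I/4$. The arithmetic-geometric mean inequality, applied to $\mathbb E|Y|/2$, $\mathbb E|Y|/2$ and $I/4$, proves the first claim.

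Let $\Lambda(x)=\mathbb Ee^{xV'(Y)}$, which is an even function. For $x\ge0$,
$$\Lambda'(x)=x\,\mathbb E\big[V''(Y)\cosh(xV'(Y))\big]\le xI\Lambda(x).$$
This is Chebyshev's association inequality: the first factor decreases with $|Y|$ and the second increases. Thus $\Lambda(x)\le e^{Ix^2/2}$.

The log-likelihood ratio $U=V(Y)-V(Y-s)$ lies between $sV'(Y)-as^2$ and $sV'(Y)$. This has two consequences. First, for all $\alpha>1$,
$$\frac{D_\alpha}\alpha\le\frac\alpha{\alpha-1}\cdot\frac{Is^2}2.$$
Second, since $\mathbb Ee^U=1$, for each fixed $\alpha$ we have
$$\mathbb Ee^{\alpha U}=1+\mathbb E\big[e^{\alpha U}-1-\alpha(e^U-1)\big]=1+\alpha(\alpha-1)Is^2/2+O(|s|^3).$$
Fix $\eta>0$. Use the first estimate for $\alpha\ge1+1/\eta$. For smaller $\alpha$, round up to one of finitely many powers of $1+\eta$, and use the second estimate with the monotonicity of $D_\alpha$ in $\alpha$. The supremum is at most $(1+\eta+o(1))Is^2/2$, and $\eta$ is arbitrary. $\square$

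## C Examples of applications

### C.1 One-Parameter Models: Theorem 3(a)

For $d=1$, the only isotropic norm is the absolute value. The positive and negative parts of $\dot p$ have equal mass, so
$$\Big|\int h\dot p\Big|\le\Delta\cdot\frac12\int|\dot p|.$$
Inserting this in (1) improves (4) to $J\le(1+o(1))n^2\Delta^2t^2\le2+o(1)$. Section 3.4 then gives $\liminf\mathfrak R_n/t\ge c_\star/\sqrt2$.

For the upper bound, replace the Gaussian noise term inside the parentheses in step 3 of Algorithm 1 by $\sigma Y$, where $Y\sim\psi$ and
$$\sigma=\frac{(1+\eta)\sqrt{2I}}{n_2\sqrt\rho}.$$
One record shifts the standardized noise by at most $2/(n_2\sigma)$, which tends to zero. By Lemma 7, the step is $\rho$-zCDP for large $n$. The noise term in Section 4.3 becomes
$$\frac\sigma2\,\mathbb E|Y|\le\frac{(1+\eta)\,c_\star}{\sqrt2\,n_2\sqrt\rho}.$$
The rest of that proof is unchanged, and we let $\eta\to0$. $\square$

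### C.2 Categorical Model: Theorem 3(b)

Let $Y_0,\dots,Y_d$ be independent with density $\psi$. Add $\sigma Y_j$ to the $j$-th empirical frequency, where $\sigma=(1+\eta)\sqrt I\,t$. One record changes two frequencies by $1/n$. By Lemma 7 and the additivity of Rényi divergences, this release is $\rho$-zCDP for large $n$.

Subtract a common constant so that the coordinates sum to one. The noise becomes $\sigma(Y_j-\bar Y)$. If the result is outside the simplex, return a fixed law. For $\theta\in K$, Chebyshev's inequality bounds the probability of this event by $O(1/n+t^2)=o(t)$. The sampling error is also $o(t)$. Hence
$$\limsup\frac{\mathfrak R_n}t\le\frac{d+1}2\,(1+\eta)\sqrt I\,\Big(\mathbb E|Y|+\sqrt{\frac{\mathbb EY^2}{d+1}}\Big).$$
Let $\eta\to0$, divide by $d$, and apply the first claim of Lemma 7. $\square$

### C.3 Gaussian Model: Theorem 3(c)

The tangent norm is $N=|\cdot|/\sqrt{2\pi}$, so $G(N)\le1$. The gradient $\dot p_\theta(x)=(x-\theta)p_\theta(x)$ changes sign under $x\mapsto2\theta-x$. In (1), we may therefore replace $h_i(x)$ by
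$$\frac{h_i(x)-h_i(2\theta-x)}2,$$
which has norm at most $\Delta/2$. Lemma 2 gives $J(\theta)\le n^2\Delta^2/4$.

Translate so that $0$ is interior to $K$. In the variable $u=\theta/t$, the bound becomes $J(u)\le1/2+o(1)$. Apply the localization step of Section 3.4 and the second inequality of Lemma 4; no smoothing is needed. Letting $b\to\infty$ gives
$$\liminf\frac{\mathfrak R_n}t\ge\frac1{\sqrt{2\pi}}\cdot\frac{d-1}{\sqrt{1/2}}=\frac{d-1}{\sqrt\pi}.\qquad\square$$

### C.4 An Extremal Family for Theorem 1

Here $o(1)$ refers to $d\to\infty$. Take $k=d^2$ independent standard Gaussian vectors in $\mathbb R^d$, and subtract their mean to obtain $s_1,\dots,s_k$. With probability tending to one,
$$\sup_{|u|=1}\frac1k\sum_j|\langle s_j,u\rangle|\le\sqrt{2/\pi}+o(1),\qquad\Sigma:=\frac1k\sum_js_js_j^\top=I_d+o(1),$$
$$\max_{i,j}|s_i-s_j|^2\le(2+o(1))\,d.$$
Indeed, the subtracted mean has norm $o(1)$. For the first estimate, symmetrization and contraction bound the expected uniform deviation by $4\sqrt{d/k}$. The second is the usual operator-norm bound for a Gaussian sample covariance. The third follows from $\chi^2$ tail bounds and a union bound.

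Fix such vectors. On the ball of radius $r=1/(2\max_j|s_j|)$, define
$$p_\theta(j)=\frac{1+\langle s_j,\theta\rangle}k,\qquad j=1,\dots,k.$$
This family is $L$-Lipschitz with $2\pi L^2=1+o(1)$, and $\mathbb E_\theta s_X=\Sigma\theta$.

Release the average of the $s_{X_i}$ by the Gaussian mechanism. The noise variance is $(1+o(1))\,d/(n^2\rho)$ per coordinate. Multiply by $\Sigma^{-1}$ and project on the ball. The risk is at most
$$(1+o(1))\frac{d^2}{n^2\rho}+O\Big(\frac dn\Big),$$
which proves the converse in Theorem 1. $\square$

This family also satisfies $\mathrm{KL}(p_\theta\|p_{\theta'})\le\chi^2(p_\theta\|p_{\theta'})\le(2+o(1))|\theta-\theta'|^2$. The order $d^2/(n^2\rho\gamma)$ is therefore optimal under the original hypothesis of Lalanne et al. (2023) as well.

### C.5 Log-Concave Location Models

Let $p$ be a log-concave density and put $T(u)=\mathrm{TV}(p,p(\cdot-u))$. By Prékopa's theorem,
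$$1-T(u)=\int\min\{p(x),p(x-u)\}\,dx$$
is log-concave in $u$. Thus $W=-\log(1-T)$ is convex and even, is finite near $0$, and vanishes at $0$. Its one-sided directional derivative $N$ at $0$ is a seminorm with $N\le W$.

The triangle inequality gives $T(u)\le kT(u/k)$, and the right-hand side tends to $N(u)$ as $k\to\infty$. Since $T(u)>0$ for $u\ne0$, the seminorm $N$ is a norm, and
$$1-e^{-N(u)}\le T(u)\le N(u).$$
For symmetric convex bodies, this comparison goes back to Schmuckenschläger (1992). It shows that the model is differentiable in the sense of Definition 1, so both parts of Theorem 2 apply. It also gives the hypothesis of Corollary 1 with $r=1/2$ and $D=e/(e-1)$.
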